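# A Compact Relaxation for Clique-Tree, Bipartition and Star Inequalities in Planar Graphs, and for Clique-Tree Inequalities in Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Espinoza and Goycoolea showed in 2010 that a superclass of the clique-tree inequalities for the symmetric traveling salesman problem can be separated in polynomial time, if the support graph is planar and the number of handles is bounded by a constant.

We remove the bound on the number of handles. For a planar graph on $n$ vertices we give an explicit linear relaxation, with $O(n^3)$ variables and $O(n^5)$ constraints, that implies every domino parity, clique-tree, bipartition, path and star inequality. For a graph of Euler genus $g$ we give a relaxation of size $n^{O(g+1)}$ that implies every comb and clique-tree inequality. On such support graphs, one linear program either certifies all the respective inequalities or yields a violated valid inequality. That inequality need not belong to the named classes.

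## 1 Introduction

The symmetric traveling salesman problem (STSP) asks for a cheapest *tour*, or Hamiltonian cycle, in a graph $G=(V,E)$ with $n$ vertices and $m$ edges. For disjoint $A,B\subseteq V$, let $E(A:B)$ be the set of edges between them, and put $\delta(A)=E(A:V\setminus A)$. Write $x(J)=\sum_{e\in J}x_e$ and $x(A:B)=x(E(A:B))$. The incidence vector of every tour lies in the *subtour polytope*

$$x\ge0,\qquad x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V).\tag{1}$$

Cutting plane methods strengthen (1) by inequalities built from vertex sets called *handles* and *teeth*. Comb inequalities have one handle. Clique-tree [13], bipartition [4], path [8] and star [12] inequalities may have any number. To use such a class one must *separate* a given point $x^*$: find a valid inequality that it violates, or show that it satisfies the whole class. The edges with $x^*_e>0$ form the *support graph*.

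The main polynomial time results, in order of appearance, cover the following cases:

- two-matching inequalities [18];
- clique-tree and bipartition inequalities with a fixed number of handles and teeth [6];
- maximally violated combs in planar support graphs [11];
- maximally violated mod-$k$ cuts [5];
- domino parity inequalities, which include all combs, in planar support graphs [14];
- simple domino parity inequalities in arbitrary support graphs [15, 10];
- a superclass of the clique-tree inequalities with a fixed number of handles, in planar support graphs [7].

Finet and Drouin-Touchette [9] recently proved that comb separation is NP-hard in general.

To our knowledge, no polynomial algorithm was known for a superclass of any of the four classes with many handles, even in planar graphs. Nor was one known for a superclass of the combs on any surface other than the sphere.

Our starting point is the work of Fleischer, Letchford and Lodi [10] on simple teeth. There the tractable object is a superclass of the simple combs, defined by one parity condition on the slacks of the teeth. With several handles there is one parity condition per handle, and the slack of each tooth must be shared among the handles that cross it. We show that the variables of a multicommodity flow formulation can do this sharing.

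### 1.1 Inequalities with Many Handles

A family of sets is *laminar* if any two members are disjoint or nested. A set $H$ *splits* $T$ if $T\cap H$ and $T\setminus H$ are both nonempty. Sets $H_1,\dots,H_k$ are *independent on* $T$ if the incidence vectors of $T,H_1\cap T,\dots,H_k\cap T$ are linearly independent over $GF(2)$.

Take a laminar family of handles $H$ with weights $\alpha_H\ge0$, and pairwise disjoint teeth $\emptyset\neq T\subsetneq V$ with weights $\beta_T\ge 0$. Suppose that

1. each handle $H$ splits an odd number $t_H$ of teeth;
2. for each tooth $T$, the vector $(\alpha_H: H\text{ splits }T)$ is a nonnegative combination, of total weight at most $\beta_T$, of incidence vectors of families of handles that are independent on $T$.

We then call

$$\sum_H\alpha_H\,x(\delta(H))+\sum_T\beta_T\,x(\delta(T))\ \ge\ \sum_H\alpha_H(t_H+1)+2\sum_T\beta_T\tag{2}$$

a *laminar handle inequality*. The classical inequalities, in their cut forms [17], are special cases.

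*Bipartition inequalities.* The handles are disjoint, no tooth lies inside a handle, and $\alpha_H=1$. Suppose $T$ meets $d$ handles. If $T$ has a vertex outside them, then $\beta_T=1$, and the $d$ handles are independent on $T$. Otherwise $\beta_T=d/(d-1)$. Any $d-1$ of the handles are then independent on $T$, and we give each such family weight $1/(d-1)$.

*Clique-tree inequalities.* These are the bipartition inequalities in which every tooth has a vertex outside the handles, and the intersection graph of the handles and teeth is a tree. A *comb* is a clique tree with one handle.

*Star inequalities.* The handles form a chain, and each splits every tooth. Each group of handles having the same intersection with $T$ has total weight at most $\beta_T$. To check condition 2, represent the weights in each group by disjoint subintervals of $[0,\beta_T]$. Each point selects at most one handle per group, and such a selection is independent on $T$. Path, wheelbarrow and bicycle inequalities are star inequalities.

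We need one further class. A *domino* is a pair $(A,B)$ of disjoint nonempty sets with $A\cup B\ne V$. Its slack is $w(A,B)=x(\delta(A\cup B))+x(A:B)-3$. Take an odd number of dominoes $(A_j,B_j)$ and an edge set $F$ such that $F$ and the sets $E(A_j:B_j)$ sum to a cut modulo 2. The *domino parity (DP) inequality* [14] is

$$x(F)+\sum_jw(A_j,B_j)\ge1.\tag{3}$$

The simple DP inequalities of [10] are those with $|A_j|=1$ for all $j$.

### 1.2 Our results

For planar graphs we give one linear program of polynomial size that implies all inequalities (1), (2) and (3) (Theorem 3.1). The number, size and connectivity of the handles and teeth are unrestricted. For graphs on any fixed surface we give a linear program of polynomial size that implies (1) and all clique-tree inequalities (Theorem 3.2). Section 3.3 turns both into separation algorithms.

The planar program joins two known systems: a multicommodity flow formulation in the style of Wong [19], and the triangle relaxation of the cut polytope [3, 2], written on the faces. The new ingredient is the constraint linking them. It rests on the fact that the flows between three vertices add up to an orientation of the tour (Section 2).

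The use of planar duality for teeth comes from [11, 14]. The division of an inequality into a parity statement for each handle and a counting statement for each tooth follows [7].

Sections 4 and 5 prove the two theorems. The longer proofs of lemmas are in the Appendix.

## 2 Three flows make a tour

From now on $G$ is simple and connected, with $n\ge3$. A vertex set is *connected* if it induces a connected subgraph. A flow takes opposite values on the two directions of an edge, and $\varphi(A:B)$ denotes the net flow on the edges from $A$ to $B$.

For distinct vertices $a,b$ we introduce a flow $\varphi_{ab}=-\varphi_{ba}$ of value 2 from $a$ to $b$. For distinct $a,b,c$, the sum

$$\psi_{abc}=\varphi_{ac}+\varphi_{cb}+\varphi_{ba}$$

is a circulation. Let $\Phi(G)$ be the polytope of pairs $(x,\varphi)$ satisfying

$$x(\delta(v))=2,\qquad|\varphi_{ab}(e)|\le x_e,\qquad|\psi_{abc}(e)|\le x_e\tag{4}$$

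for all $v,e,a,b,c$. These constraints imply (1).

Given a tour, let $\varphi_{ab}$ send one unit along each of the two tour paths from $a$ to $b$. Orient the tour so that it visits $a,b,c$ in this order. On each of its three segments, two of the terms of $\psi_{abc}$ run forward and one runs backward. So $\psi_{abc}$ is the unit flow around the oriented tour, and every tour extends to a point of $\Phi(G)$.

The next two lemmas hold for every $(x,\varphi)\in\Phi(G)$.

**Lemma 2.1** *If $A,B,C$ partition $V$, and $a\in A$, $b\in B$, $c\in C$, then*
$$\varphi_{ac}(A:C)-\varphi_{bc}(A:C)\ge2-x(A:B)-\psi_{abc}(A:B).$$

**Proof.** The flow $\varphi_{ac}-\varphi_{bc}=\varphi_{ab}+\psi_{abc}$ sends two units out of $A$. At most $x(A:B)+\psi_{abc}(A:B)$ of this goes to $B$. ∎

Let $\mathcal D$ be a laminar family of subsets of $T$ that is independent on $T$. For $D\in\mathcal D\cup\{T\}$, let $D^\circ$ be the set of vertices of $D$ that lie in no smaller member of $\mathcal D$. By independence $D^\circ\neq\emptyset$, so we may choose $a_D\in D^\circ$. For $D\in\mathcal D$, let $D^+$ be its parent in $\mathcal D\cup\{T\}$.

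**Lemma 2.2** *Let $s\notin T$, and put $\psi_D=\psi_{a_D\,a_{D^+}\,s}$. Then*
$$\sum_{D\in\mathcal D}\big(2-x(D:T\setminus D)-\psi_D(D:T\setminus D)\big)\le x(\delta(T))-2.$$

**Proof.** Put $C=V\setminus T$ and $\varphi_D=\varphi_{a_Ds}$. Then
$$x(\delta(T))\ge\sum_{D\in\mathcal D\cup\{T\}}\varphi_D(D^\circ:C)=\varphi_T(T:C)+\sum_{D\in\mathcal D}(\varphi_D-\varphi_{D^+})(D:C).$$
The equality holds because the right side telescopes on each edge of $\delta(T)$. The first term on the right is 2. Apply Lemma 2.1 to each of the others. ∎

## 3 Separation of Inequalities with Many Handles

### 3.1 The Relaxation in the Plane

Let $G$ be a plane graph. Introduce a variable $p(f,f')=p(f',f)$ for each pair of faces, with $p(f,f)=0$. For all faces $f,f',f''$, not necessarily distinct, require

$$p(f,f'')\le p(f,f')+p(f',f''),\qquad p(f,f')+p(f',f'')+p(f,f'')\le2,\tag{5}$$

$$p(f,f')=x_e\quad\text{if $f$ and $f'$ are the faces on the two sides of } e.\tag{6}$$

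A circulation in a plane graph has a potential on the faces: its value on a directed edge is the potential on the right minus the potential on the left. Let $W_{abc}$ be a potential of $\psi_{abc}$. The linking constraints are

$$|W_{abc}(f)-W_{abc}(f')|\le p(f,f')\qquad\text{for all }a,b,c,f,f'.\tag{7}$$

The difference in (7) is the net flow of $\psi_{abc}$ across a fixed dual path between the two faces. So it needs no new variables. Let $P(G)$ be the projection onto $x$ of the system consisting of $(x,\varphi)\in\Phi(G)$ and (5)–(7).

For a tour, let $p(f,f')$ be 1 if the tour separates $f$ from $f'$, and 0 otherwise. Then (5) and (6) hold. So does (7), because $W_{abc}$ is constant on each side of the tour and changes by one across it. Thus $P(G)$ contains all tours of $G$.

**Theorem 3.1** *For a plane graph $G$, the relaxation $P(G)$ is described by $O(n^3)$ variables and $O(n^5)$ constraints. Each of its points satisfies (1), all DP inequalities and all laminar handle inequalities. In particular, it satisfies all comb, clique-tree, bipartition, path and star inequalities.*

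### 3.2 The Relaxation on a Surface

Let $G$ be cellularly embedded in a closed surface of Euler genus $g$, orientable or not. By Euler's formula, two statements hold over $GF(2)$. The facial walks span a subspace of codimension $g$ in the cycle space of $G$. The cuts of $G$ form a subspace of codimension $g$ in the cycle space of the dual graph.

Call $J\subseteq E$ *short* if at most $4g+6$ facial walks use edges of $J$ an odd number of times. Modulo cuts there are $n^{O(g+1)}$ short sets, and they can be listed by linear algebra. Introduce a variable $p_J\in[0,1]$ for each short set modulo cuts. Require $p_{\{e\}}=x_e$ and

$$\sum_{i=1}^r|p_{J_i}-\varepsilon_i|\ge1\tag{8}$$

whenever $r\le5$, the short sets $J_i$ sum to a cut modulo 2, and the labels $\varepsilon_i\in\{0,1\}$ have odd sum. These constraints are linear, since $0\le p\le1$.

Fix $g$ cycles that span the binary cycle space together with the facial walks. These cycles and walks then also span the real circulations. Let $\Lambda$ be the set of linear functionals $\ell$ on circulations such that

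- $\ell$ is integral on integral circulations;
- $\ell$ vanishes on all but at most $2g+2$ facial walks;
- $|\ell|\le2m$ on each facial walk and each fixed cycle.

We can list $\Lambda$ in time $n^{O(g+1)}$ by guessing these values, solving for $\ell$, and testing integrality on the fundamental cycles of a spanning tree. Each $\ell\in\Lambda$ is given by integer coefficients on the edges. The edges with odd coefficients form a short set $J(\ell)$, which is unique modulo cuts.

For each $\ell\in\Lambda$ and all distinct $a,b,c$, require $(x,\varphi,p_{J(\ell)})$ to lie in the convex hull of the three parts of $\Phi(G)\times[0,1]$ given by

$$\ell(\psi_{abc})\le0;\qquad\ell(\psi_{abc})=1=p_{J(\ell)};\qquad\ell(\psi_{abc})\ge2.\tag{9}$$

By Balas's formulation for a union of polytopes [1], each such requirement is a linear system of polynomial size. Let $P_g(G)$ be the projection of the whole system onto $x$.

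For a tour, let $p_J$ be the parity of its number of edges in $J$. This is well defined modulo cuts and satisfies (8). The integer $\ell(\psi_{abc})$ has parity $p_{J(\ell)}$, so one alternative in (9) holds. Thus $P_g(G)$ contains all tours of $G$.

**Theorem 3.2** *For a graph $G$ cellularly embedded in a surface of Euler genus $g$, the relaxation $P_g(G)$ is described by a linear system that can be constructed in time $n^{O(g+1)}$. Each of its points satisfies (1) and all comb and clique-tree inequalities.*

### 3.3 The Separation Algorithm

The input is a rational point $x^*$ in the subtour polytope of the complete graph, with support graph $G=(V,E)$.

> **FlowFaceSep**$(x^*)$
>
> 1. Embed $G$. Write the system for $P(G)$, or for $P_g(G)$ if $G$ is not planar, as $Ax+By\ge d$.
> 2. If $By\ge d-Ax^*$ is feasible, report that $x^*$ lies in the relaxation and stop.
> 3. Otherwise find $\lambda\ge0$ with $\lambda B=0$ and $\lambda Ax^*<\lambda d$. Put $a=\lambda A$, $b=\lambda d$ and $M=|b|+\sum_e|a_e|$.
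> 4. Output $\sum_{e\in E}a_ex_e+M\sum_{e\notin E}x_e\ge b$.

**Theorem 3.3** *If the support graph is planar, FlowFaceSep runs in polynomial time. It either outputs an inequality valid for all tours of the complete graph and violated by $x^*$, or certifies that $x^*$ satisfies all DP and laminar handle inequalities. If the support graph has Euler genus at most a fixed $g$, the same holds with comb and clique-tree inequalities in place of those classes.*

**Proof.** An embedding in a fixed surface can be found in linear time [16]. Steps 2 and 3 are linear programming, by Farkas' lemma. The output is violated by $x^*$. It holds for tours of $G$ because they lie in the relaxation, and for all other tours by the choice of $M$. If the algorithm stops in step 2, apply Theorem 3.1 or 3.2. ∎

The output need not belong to a named class, and its coefficients outside the support are crude. For nonplanar graphs we make no claim about general DP, bipartition, path or star inequalities.

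## 4 Proof of Theorem 3.1

The size bounds hold because $G$ has $O(n)$ edges and faces. Fix a feasible $(x,\varphi,p)$. We attach a number to each pair of a handle and a tooth, and prove one inequality for each handle and one for each tooth. The numbers cancel when these inequalities are added.

The *cost* of a pair of faces $(f,f')$ with label $\varepsilon\in\{0,1\}$ is $|p(f,f')-\varepsilon|$. Labels are added modulo 2. Constraints (5) and induction give the following rule.

> *Walk rule.* The total cost of a walk of labelled pairs is at least the cost of its two ends, labelled by the sum of the labels. In particular, a closed walk with odd label sum costs at least 1.

For $J\subseteq E$, let $\partial J$ be the formal sum, modulo 2, of the two faces beside each edge of $J$. It vanishes when $J$ is a cut.

Let $X,Z$ be disjoint connected sets, and let $\emptyset\ne J\subseteq E(X:Z)$. Direct $J$ from $X$ to $Z$. Walking clockwise around a spanning tree of $G[X]$ puts $J$ in a cyclic order. If $e'$ follows $e$, the face of $G$ to the right of $e$ and the face of $G$ to the left of $e'$ form a *gap* of $J$. There are $|J|$ gaps, and they sum to $\partial J$. Summing potentials and using (7), we get

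$$|\psi_{abc}(J)|\le\sum_{\text{gaps }(f,f')}p(f,f').\tag{10}$$

Let $\gamma(J)$ be the smaller of 1 and the least total cost of a labelling of the gaps with even label sum. Put $\gamma(\emptyset)=0$.

**Lemma 4.1**

*(a) The order of $J$ does not depend on the tree. It is unchanged if one of $X,Z$ is replaced by a connected set that contains the same ends of $J$ and is disjoint from the other. Exchanging $X$ and $Z$ leaves the gaps unchanged.*

*(b) If $J=E(X:Z)$, the two faces of each gap lie in one face of $G[X\cup Z]$, and different gaps lie in different faces of $G[X\cup Z]$.*

*(c) If two subsets of $J$ have their $X$-ends in two disjoint connected subsets of $X$, they lie in disjoint intervals of the order.*

Let $U$ be connected. A *shore* of $U$ is a set $A\subseteq U$ such that $A$ and $U\setminus A$ are nonempty and connected. Its *bond* is $E(A:U\setminus A)$.

For $X\subseteq U$, an *$X$-pair* $(K,L)$ consists of a component $K$ of $G[X]$ and a component $L$ of $G[U\setminus K]$. Then $L$ is a shore of $U$ with bond $E(K:L)$. The bonds of the $X$-pairs partition $E(X:U\setminus X)$.

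A family is *cross-free in $U$* if any two members are disjoint, are nested, or have union $U$. Complementing the members that contain a fixed vertex makes such a family laminar.

**Lemma 4.2** *Let $U$ be connected, and let $X_1,\dots,X_k\subseteq U$ be laminar and independent on $T\subseteq U$. There are $X_i$-pairs $(K_i,L_i)$ such that $L_1,\dots,L_k$ are cross-free in $U$ and independent on $T$.*

The next two lemmas are the inequalities for a handle and for a tooth.

**Lemma 4.3** *Let $Y$ be a shore of $V$. Let $J_1,\dots,J_t\subseteq\delta(Y)$ be nonempty, with $t$ odd, and suppose their $Y$-ends lie in $t$ pairwise disjoint connected subsets of $Y$, one for each $J_j$. Then*
$$x\Big(\delta(Y)\setminus\bigcup_jJ_j\Big)+\sum_j\big(1-\gamma(J_j)\big)\ge1.$$

**Lemma 4.4** *Let $U$ be connected, and let $\emptyset\ne T\subseteq U$ with $T\ne V$. Let $A_1,\dots,A_k$ be a laminar family of shores of $U$ that is independent on $T$. There are sets $J_i\subseteq E(A_i:U\setminus A_i)$, each either empty or with all its $A_i$-ends in one component of $G[A_i\cap T]$, such that*
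$$\sum_i\big(2-x(J_i)-\gamma(J_i)\big)\le x(\delta(T))-2.$$

**Laminar handle inequalities.** Fix a vertex $v_0$. For each handle $H$, partition $\delta(H)$ into the bonds of the $H$-pairs, taking $U=V$. Write each of these bonds as $\delta(Y)$ with $v_0\notin Y$.

Call $J$ *admissible* for $(H,T)$ if it is empty, or if it lies in one such $\delta(Y)$ and its $Y$-ends lie in one component of $G[Y\cap T]$. Define
$$u(H,T)=\min\{2-x(J)-\gamma(J):J\text{ is admissible for }(H,T)\}.$$

We first claim that

$$x(\delta(H))+\sum_{T\text{ split by }H}u(H,T)\ge t_H+1.\tag{11}$$

Choose a minimizer $J_T$ for each term. These sets are disjoint because the teeth are. So the left side of (11), minus $t_H$, equals
$$x\Big(\delta(H)\setminus\bigcup_TJ_T\Big)+\sum_T\big(1-\gamma(J_T)\big).$$
All terms here are nonnegative. If some $J_T$ is empty, its term is 1. Otherwise one bond $\delta(Y)$ contains an odd number of the $J_T$, and Lemma 4.3 applies. This proves (11).

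Next let $\mathcal I$ be a family of handles that is independent on $T$. Apply Lemma 4.2 with $U=V$, and complement those resulting shores that contain $v_0$. The family obtained is laminar and still independent on $T$. Lemma 4.4 now supplies admissible sets, and hence
$$\sum_{H\in\mathcal I}u(H,T)\le x(\delta(T))-2.$$
The right side is nonnegative, so condition 2 of Section 1.1 gives
$$\sum_{H\text{ splitting }T}\alpha_H\,u(H,T)\le\beta_T\big(x(\delta(T))-2\big).$$
Multiply (11) by $\alpha_H$, sum over the handles, and substitute these bounds. The result is (2).

**DP inequalities.** Here we follow the dual argument of [14]. For a domino $(A,B)$, put $C=V\setminus(A\cup B)$. Then
$$w(A,B)=\tfrac12\big(x(\delta(A))+x(\delta(B))+x(\delta(C))\big)-3\ge0.$$
We may assume that $w<1$ for every domino in (3). A disconnected proper subset of $V$ has cut value at least 4, so $A$, $B$, $C$ and $A\cup B$ are connected.

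The set $C$ lies in one face of $G[A\cup B]$, and the other faces of this subgraph are faces of $G$. By Lemma 4.1(b), every gap of $E(A:B)$, except possibly one gap $(f,f')$, consists of two equal faces. Lemma 2.2 with $T=A\cup B$ and $\mathcal D=\{A\}$, together with (10), gives $w(A,B)\ge1-p(f,f')$.

Take this pair with label 1 for each domino. For each edge of $F$, take the two faces beside it with label 0. Since $\partial$ vanishes on cuts, these pairs form a multigraph with even degrees. Its label sum is odd, so it contains a cycle, possibly a loop, with odd label sum. The walk rule and (6) give (3). ∎

## 5 Proof of Theorem 3.2

The proof has two steps. We first reduce to clique trees whose parts are connected. We then show that the parity argument for a handle of such a tree needs only short sets. Connectivity conditions on teeth also appear in [7]; our reduction is self-contained and holds in every graph.

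In this section a clique tree may have handles that meet just one tooth, and it may consist of a single tooth. Its *members* are its handles and teeth. Its *slack* is
$$\sigma=\sum_H\big(x(\delta(H))-t_H-1\big)+\sum_T\big(x(\delta(T))-2\big).$$

A *piece* is a nonempty set $A=H\cap T$. Put $J_A=E(A:T\setminus A)$. Let $F_H$ be $\delta(H)$ minus the sets $J_A$ of the pieces of $H$, and let $T^\circ$ be the part of $T$ outside the handles. Since $x(\delta(A))=x(J_A)+x(A:V\setminus T)$,

$$\sigma=\sum_H\big(x(F_H)-1\big)+\sum_T\big(x(T^\circ:V\setminus T)-2\big)+\sum_A\big(x(\delta(A))-1\big).\tag{12}$$

**Lemma 5.1** *If $x$ satisfies (1) and violates a clique-tree inequality, then it violates one in which every handle is connected and, for every piece $A$ of a tooth $T$, the sets $A$, $T\setminus A$ and $V\setminus T$ are connected.*

**Lemma 5.2** *Let the vertices of a graph cellularly embedded in Euler genus $g$ be partitioned into $q\ge2$ connected sets, and let $X,Z$ be two of them. All but at most $2(g+q-2)$ facial walks step from $X$ to $Z$ exactly as often as from $Z$ to $X$.*

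Now fix a solution $(x,\varphi,p)$ of the system for $P_g(G)$.

**Lemma 5.3** *Each handle $H$ of a clique tree with the connectivity properties of Lemma 5.1 satisfies*
$$x(F_H)+\sum_{A\subseteq H}(1-p_{J_A})\ge1,$$
*where the sum is over the pieces of $H$.*

Suppose that $x$ violates a clique-tree inequality, and choose one as in Lemma 5.1. For a tooth $T$, put $C=V\setminus T$ and choose $b\in T^\circ$ and $c\in C$. For a piece $A$ of $T$, put $B=T\setminus A$ and choose $a\in A$.

By Lemma 5.2 with $q=3$, the functional $\ell(\psi)=\psi(A:B)$ belongs to $\Lambda$. Moreover, $J(\ell)=J_A$ modulo cuts. We claim that

$$\varphi_{bc}(A:C)\le x(\delta(A))-2+p_{J_A}.\tag{13}$$

As (13) is linear, it suffices to check it on the three parts in (9). On the first two, $\psi_{abc}(A:B)\le p_{J_A}$. There (13) follows from Lemma 2.1 and $\varphi_{ac}(A:C)\le x(A:C)$. On the third, (4) gives $x(A:B)\ge2$. Hence $\varphi_{bc}(A:C)\le x(A:C)\le x(\delta(A))-2$.

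The flow $\varphi_{bc}$ sends two units from $T$ to $C$. Therefore
$$x(T^\circ:V\setminus T)+\sum_{A\subseteq T}\big(x(\delta(A))-2+p_{J_A}\big)\ge2.$$
Add these inequalities for all teeth to those of Lemma 5.3 for all handles. The variables $p_{J_A}$ cancel, and (12) gives $\sigma\ge0$, a contradiction. ∎

## Appendix

**Proof of Lemma 4.1:** Contract spanning trees of $G[X]$ and $G[Z]$. The edges of $J$ become parallel, so their clockwise order at one end is their counterclockwise order at the other. The order can therefore be read from either tree alone, and the other tree may be changed. Exchanging $X$ and $Z$ reverses the order and exchanges left with right. This proves (a).

For (b), perform the contractions in $G[X\cup Z]$, which preserves its faces. The edges of $J$ cut the sphere into $|J|$ regions, one for each gap. All other edges are now loops. In each region, the face outside the loops borders both bounding edges.

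For (c), choose a spanning tree of $G[X]$ that contains spanning trees of the two subsets. Some tree edge separates the subsets. The walk around the tree visits the two sides of this edge in complementary intervals. ∎

**Proof of Lemma 4.2:** We use the following fact, which follows by expanding a nonzero minor.

> $(*)$ If each of several linearly independent vectors is written as a sum, then one summand can be chosen from each so that the chosen vectors are linearly independent.

Over $GF(2)$, each component $K$ of $G[X_i]$ equals $U$ plus the components of $G[U\setminus K]$. So $X_i$ is the sum of the sets $L$ of the $X_i$-pairs, plus possibly $U$. Restrict to $T$, and apply $(*)$ to these sums and the vector $T$. We obtain sets $L_i$ that are independent on $T$.

The sets $K_i$ are laminar, being components of members of a laminar family. Fix $i\ne j$. If $L_j$ misses $K_i$, then the connected set $L_j$ is contained in $L_i$ or disjoint from it. The same holds with $i$ and $j$ exchanged. One of these two cases occurs whenever $K_i$ and $K_j$ are nested.

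In the remaining case $K_i$ and $K_j$ are disjoint, $K_i\subseteq L_j$ and $K_j\subseteq L_i$. Then $U\setminus L_i$ is connected, contains $K_i$ and misses $K_j$. So it lies in $L_j$, and $L_i\cup L_j=U$. ∎

**Proof of Lemma 4.3:** By Lemma 4.1(b), the edges $e_1,\dots,e_N$ of $\delta(Y)$, in order, form a closed dual walk through faces $f_0,f_1,\dots,f_N=f_0$. Call an interval of this list of edges *complete* if it contains every $J_j$ that it meets. Its *label* is the parity of the number of sets $J_j$ in it. Its *weight* is the sum of $1-\gamma(J_j)$ over those sets, plus the $x$-values of its other edges.

We show by induction on length that the weight of a complete interval is at least the cost of its two end faces with its label. The whole list then gives the lemma.

The empty interval is trivial. If the first edge lies in no $J_j$, remove it and use (6) and the walk rule.

Otherwise the first edge lies in some $J=J_j$. By Lemma 4.1(c), the intervals between consecutive edges of $J$ are complete, and so is the remainder after the last edge of $J$. Let $\omega$ be the total weight of the intervals between consecutive edges, and let $\varepsilon$ be the sum of their labels. Let $f$ be the face before the first edge of $J$, and $f'$ the face after its last edge.

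The gaps of $J$ are the end pairs of those intervals, together with $(f',f)$. Give the former the labels of their intervals, and give $(f',f)$ the label $\varepsilon$. The label sum is even, so by induction
$$\gamma(J)\le\omega+|p(f,f')-\varepsilon|.$$
The two possible labels of a pair have costs that sum to 1. Hence $(f,f')$ with label $\varepsilon+1$ costs at most $\omega+1-\gamma(J)$. Apply induction to the remainder, and finish with the walk rule. ∎

**Proof of Lemma 4.4:** We use induction on $|T|+k$, for all $U$ at once. The case $k=0$ is (1).

Suppose first that $T$ is the union of disjoint nonempty sets $T_1,T_2$ with no edges between them. Write $T$ and each $A_i\cap T$ as the sum of its parts in $T_1$ and $T_2$, and apply $(*)$. Say the summand chosen for $T$ is $T_1$.

The sets $A_i$ whose summand lies in $T_1$ are independent on $T_1$. The others are independent on $T_2$ after at most one is discarded. Apply induction to $T_1$ and $T_2$, and put $J_i=\emptyset$ for a discarded index. The total is at most
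$$(x(\delta(T_1))-2)+(x(\delta(T_2))-2)+2=x(\delta(T))-2.$$

Now let $T$ be connected. Apply Lemma 4.2 in $G[T]$ to the sets $A_i\cap T$, and put $I_i=E(K_i:L_i)$. Every subset of $I_i$ is a permitted choice for $J_i$. Apply Lemma 4.1(a) along the sequence of pairs
$$(A_i,U\setminus A_i),\quad(K_i,U\setminus A_i),\quad(K_i,L_i),\quad(T\setminus L_i,L_i).$$
It shows that the order of $I_i$ as a bond of $T$ is the order it inherits from the bond of $A_i$. So $\gamma$ has the same value on a subset of $I_i$ in both settings.

Fix a vertex of $T$, and take for each $I_i$ the shore of $T$ that avoids it. These shores form a laminar family $\mathcal D$ that is independent on $T$. Write $I_D=E(D:T\setminus D)$, $\gamma_D=\gamma(I_D)$ and $C=V\setminus T$.

The vertices $a_D$ of Section 2 satisfy $a_D\in D'$ exactly when $D\subseteq D'$. This triangular pattern shows, for each $D\in\mathcal D$, that

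- the members strictly inside $D$ are independent on $D$;
- the members not contained in $D$ are independent on $T\setminus D$.

We may apply induction to these subfamilies, with $T$ in the role of $U$. There are four cases, each assuming that the earlier ones do not apply.

*Case 1: $x(I_D)+\gamma_D\ge2$ for some $D$.* Choose $I_D$ for this index. Its term is nonpositive. Apply induction to the other indices.

*Case 2: $\gamma_D=1$ for some $D$.* Then $x(I_D)<1$. Choose $I_D$ for this index, and apply induction to $D$ and to $T\setminus D$. The total is at most
$$x(\delta(D))+x(\delta(T\setminus D))-4+(1-x(I_D))=x(\delta(T))-3+x(I_D),$$
which is less than $x(\delta(T))-2$.

In the remaining cases each $\gamma_D$ is attained by a labelling with even sum. Call $D$ *plain* if the zero labelling attains it.

*Case 3: every $D$ is plain.* By (10), $\psi_D(D:T\setminus D)\le\gamma_D$. Choose $I_D$ for every index and apply Lemma 2.2.

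*Case 4: some member is not plain.* Let $A$ be a minimal such member, and let $D_1,\dots,D_r$ be its children. The children are plain. We claim that

$$x(A^\circ:C)+\gamma_A+\sum_j\gamma_{D_j}\ge2.\tag{14}$$

For a face $R$ of $G[T]$, let $E_R$ be the set of edges of $\delta(T)$ drawn in $R$. Both faces of $G$ beside such an edge lie in $R$. For $D\in\mathcal D$, the sets $I_D$ and $E(D:C)$ partition a cut, so $\partial I_D=\partial E(D:C)$. Restrict this identity to the faces of $G$ inside $R$. By Lemma 4.1(b), $\partial(E(D:C)\cap E_R)$ is the sum of the two faces of the gap of $I_D$ in $R$, or zero if there is no such gap.

The set $E(A:C)$ is the disjoint union of $E(A^\circ:C)$ and the sets $E(D_j:C)$. So a gap $(f,f')$ of $I_A$ in $R$ is the sum, modulo 2, of the children's gaps in $R$ and the pairs of faces beside the edges of $E(A^\circ:C)\cap E_R$. If $f\ne f'$, these pairs contain a path from $f$ to $f'$. Apply the walk rule with zero labels, and sum over $R$:
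$$\sum_{\text{gaps }(f,f')\text{ of }I_A}p(f,f')\le x(A^\circ:C)+\sum_j\gamma_{D_j}.$$
An optimal labelling for $I_A$ gives label 1 to at least two gaps. Hence the left side is at least $2-\gamma_A$, which proves (14).

Choose $I_A$ and the sets $I_{D_j}$ for their own indices. Apply induction to $T\setminus A$ and to each $D_j$, which covers all other indices. We have
$$x(\delta(T\setminus A))=x(T\setminus A:C)+x(I_A),\qquad x(\delta(D_j))=x(D_j:C)+x(I_{D_j}).$$
So the total is at most
$$x(T\setminus A:C)-\gamma_A+\sum_j\big(x(D_j:C)-\gamma_{D_j}\big)=x(\delta(T))-x(A^\circ:C)-\gamma_A-\sum_j\gamma_{D_j}.$$
By (14), this is at most $x(\delta(T))-2$. ∎

**Proof of Lemma 5.1:** Among clique trees with $\sigma<0$, choose one with the fewest members. Subject to this, minimize $\sigma$, and then $\sum|H|+2\sum|T|$. By (1) the tree has a handle, so every tooth has a piece.

For a piece $A=H\cap T$, the *branch* of $A$ is the component containing $T$ after $H$ is deleted from the tree. It is a clique tree with fewer members, so its slack $\sigma_A$ is nonnegative. The same holds after $T$ is replaced by $T\setminus A$ in the branch. Thus

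$$\sigma_A+x(J_A)\ge x(A:V\setminus T)\ge2-x(J_A).\tag{15}$$

Put $z_A=\sigma_A+x(J_A)-1$. Then $z_A\ge|1-x(J_A)|$, and for each handle $H$,

$$\sigma=x(F_H)+\sum_{A\subseteq H}z_A-1.\tag{16}$$

Hence $z_A<1$, and $J_A\ne\emptyset$.

*Each piece is connected.* Suppose that $A=H\cap T$ divides into nonempty sets $A_1,A_2$ with no edges between them. Put $\Delta=x(A_2:T\setminus A)-x(A_2:V\setminus T)$. Deleting $A_2$ from $T$ changes $\sigma$ by $\Delta$. Deleting it from $H$ instead changes $\sigma$ by at most $-\Delta$. One of these contradicts our choice.

*Each $T\setminus A$ is connected.* Otherwise divide it into nonempty sets $B_1,B_2$ with no edges between them, where $B_1$ meets $T^\circ$. Every other piece of $T$ lies in $B_1$ or in $B_2$. Let $H$ be the handle of $A$, and let $H_1,\dots,H_r$ be the handles that meet $B_2$.

Replace $T$ by $T\setminus B_2$. Replace $H,H_1,\dots,H_r$ by the single handle $H'=H\cup B_2\cup H_1\cup\dots\cup H_r$. The merged handles share no tooth but $T$, and $H'$ meets $t_H+\sum_i(t_{H_i}-1)$ teeth, an odd number. So the result is a clique tree. Also
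$$F_{H'}\subseteq F_H\cup\bigcup_iF_{H_i}\cup E(T^\circ\cap B_2:V\setminus T).$$
In (12), the handle terms therefore rise by at most $r+x(T^\circ\cap B_2:V\setminus T)$. The term of $T$ falls by $x(T^\circ\cap B_2:V\setminus T)$. In addition, $r$ piece terms disappear, each at least 1. So $\sigma$ does not rise. If $r\geq 1$ there are fewer members, and if $r=0$ the third criterion improves. Both are contradictions.

Since $J_A\neq\emptyset$, it follows that every tooth is connected.

*Each handle is connected.* Otherwise some component of $G[H]$ contains an odd number of pieces. Keep only that component and the branches of its pieces. By (16), $\sigma$ does not rise, which again contradicts our choice.

*Each $V\setminus T$ is connected.* Suppose it divides into nonempty sets $C_1,C_2$ with no edges between them. Let $A=H\cap T$ be a piece. The branch of any other piece of $H$ has a connected union that misses $T$, so it lies in $C_1$ or in $C_2$. Each edge of $F_H$ has an end in exactly one of $C_1,C_2$.

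Let $\kappa_{A,i}\ge0$ be the total $x$-value of the edges of $F_H$ with an end in $C_i$, plus the sum of $z_{A'}$ over the pieces $A'$ of $H$ in $C_i$. By (16),
$$\sigma=\sigma_A+x(J_A)+\kappa_{A,1}+\kappa_{A,2}-2.$$

Suppose $H$ has an odd number of pieces in $C_1$, and hence also in $C_2$. For each $i$, the handle $H\cap C_i$ and the branches of those pieces form a clique tree with fewer members. Its slack is at most $x(A:C_i)+\kappa_{A,i}-1$, so this number is nonnegative. Adding these two inequalities to the first inequality of (15) gives $\sigma\ge0$, a contradiction.

So every handle that meets $T$ has an even number of pieces in each $C_i$. If $C_2$ contains no tooth, add $C_2$ to $T$. This preserves the intersection graph and lowers $\sigma$ by $x(\delta(C_2))\ge2$, a contradiction.

Otherwise delete the branches that lie in $C_2$, remove $C_2$ from the handles that meet $T$, and add $C_2$ to $T$. The result is a clique tree with fewer members, and the pieces of $T$ are unchanged. Before the change,
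$$\sigma=x(T^\circ:V\setminus T)-2+\sum_{A\subseteq T}\big(x(\delta(A))+\kappa_{A,1}+\kappa_{A,2}-2\big).$$
The change removes $x(T^\circ:C_2)$ and the terms $\kappa_{A,2}$ from this expression. So the slack remains negative, a final contradiction. ∎

**Proof of Lemma 5.2:** Let $\Theta$ be the set of edges that join different parts. Since the parts are connected, the cuts contained in $\Theta$ form a space of dimension $q-1$. So the dual subgraph formed by $\Theta$ has cycle rank at most $g+q-1$.

A closed walk cannot change parts exactly once, so each vertex of this dual subgraph has degree at least 2. Its cycle rank is therefore at least $1+\frac12\sum_f(\deg f-2)$. Hence at most $2(g+q-2)$ faces have degree 3 or more in it. Every other facial walk either stays in one part, or enters one other part and returns. ∎

**Proof of Lemma 5.3:** Let $T_j$ be the teeth that meet $H$. Put $A_j=T_j\cap H$, $B_j=T_j\setminus H$ and $J_j=E(A_j:B_j)$. Each $J_j$ is short, by Lemma 5.2.

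Some component $Z$ of $G[V\setminus H]$ contains an odd number of the $B_j$. Replace $H$ by the connected set $V\setminus Z$, and keep only those teeth. This discards only nonnegative terms. So we may assume that both $H$ and $Z=V\setminus H$ are connected.

Expand each vertex into a tree, drawn in a small disc, so that all degrees are at most 3. The surface and the faces are unchanged, and connected sets expand to connected sets. All edge sets below consist of original edges, so we may test whether they are short in the expanded graph.

Choose a rooted spanning tree of $H$ that contains a spanning tree of each $A_j$. Let $X_v$ consist of $v$ and its descendants. Let $L_v$ consist of the edges of $F_H$ with an end in $X_v$, together with the sets $J_j$ for which $A_j\subseteq X_v$.

We claim that $L_v$ is short. At most one $A_j$ is split by $X_v$, since such an $A_j$ contains both $v$ and its parent. So $L_v$ is $E(X_v:Z)$, minus possibly one set $E(X_v\cap A_j:B_j)$. Apply Lemma 5.2 to the partitions
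$$X_v,\ H\setminus X_v,\ Z\qquad\text{and}\qquad X_v\cap A_j,\ A_j\setminus X_v,\ B_j,\ V\setminus T_j,$$
omitting an empty part. At most $(2g+2)+(2g+4)$ facial walks use $L_v$ an odd number of times, as claimed.

The set $L_v$ is a disjoint union of at most four short sets. At most three of them are sets $L_{v'}$ for children $v'$ or single edges of $F_H$ at $v$. The fourth is $J_j$, if $v$ is the top vertex of $A_j$.

Let $\varepsilon_v$ be the parity of the number of $A_j$ contained in $X_v$. Apply (8) with label $1-\varepsilon_v$ on $L_v$, label $\varepsilon_{v'}$ on each $L_{v'}$, label 0 on single edges, and label 1 on $J_j$. Induction from the leaves gives
$$|p_{L_v}-\varepsilon_v|\le x(F_H\cap L_v)+\sum_{A_j\subseteq X_v}(1-p_{J_j}).$$
At the root, $L_v=\delta(H)$ is a cut, so $p_{L_v}=0$ by (8). There $\varepsilon_v=1$, and the lemma follows. ∎
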